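\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\bmo}{\mathrm{bmo}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{Stochastic Riccati equations as series of linear BSDEs:
a dimension-free rate for uniformly convex problems
with random coefficients and regime switching}
\author{Claude}
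\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon stochastic linear-quadratic (LQ) problems with bounded random coefficients, a one-dimensional Brownian noise, control in the diffusion and a uniformly convex cost. We show that the stabilizing solution of the matrix stochastic Riccati equation is the sum of an explicit series whose terms solve linear backward stochastic differential equations (BSDEs) with bounded coefficients. No smallness condition is needed. A weighted sum of the first $k+1$ terms reduces the initial error in the Riccati matrix by the factor $2\rho^k/(1+\rho^{2k})$, uniformly in $(t,\omega)$. The number $\rho<1$ depends only on the ratio of the two convexity bounds of the cost, and the weights are optimal. The martingale integrand and the feedback gain converge geometrically in BMO, with a prefactor $\sqrt n$ in state dimension $n$. For non-homogeneous problems with regime switching and the usual positive weights, the same series also gives the solution of the adjoint BSDE. In contrast, policy iteration started from the zero gain has no dimension-free rate, whatever deterministic scalar step sizes are used.
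\end{abstract}

\textbf{MSC-classification}: 93E20, 60H10, 49N10.

\section{Introduction}
The classical way to solve a Riccati equation is to reduce it to a sequence of linear equations. For deterministic coefficients this was done by Kleinman \cite{Kl} and Wonham \cite{Wo}. For random coefficients, Bismut \cite{Bi} derived the stochastic Riccati equation (SRE), a matrix BSDE which is quadratic in its martingale integrand. Peng \cite{Pe} carried out Wonham's linearization in a case where this quadratic term is absent. The general equation was solved by Tang \cite{Ta} through the stochastic Hamiltonian system. Zhang, Dong and Meng \cite{ZDM} treated jumps, and Sun, Xiong and Yong \cite{SXY} treated indefinite weights under uniform convexity. These proofs extract the solution from the control problem and do not give an approximation scheme.

With regime switching the SRE becomes a coupled system. Hu, Shi and Xu \cite{HSX1,HSX2} studied scalar states, and Wen, Li, Xiong and Zhang \cite{WLXZ} proved solvability for multi-dimensional states. Chen and Luo returned to iterative constructions in \cite{CL1,CL2}. In \cite{CL2}, which is our starting point, they solve the Riccati system and the adjoint BSDE of the non-homogeneous problem by contraction arguments, provided that $DR^{-1}D^\top$ is sufficiently small. Here $D$ multiplies the control in the diffusion and $R$ is the control weight. The difficulty is that linearization produces systems with unbounded BMO coefficients, and such systems can be ill-posed \cite{Ja}. Convergent iterations are also known for deterministic coefficients \cite{GRZ}, for the extended Riccati equations of constrained problems \cite{HSWZ}, and for semilinear stochastic HJB equations \cite{MQ}.

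We ask whether the general SRE can be built from ordinary linear BSDEs, and how many are needed. Our first result is an explicit series for its solution, valid for bounded data and a uniformly convex cost. Each term solves the Lyapunov equation of the \emph{uncontrolled} system, with a source computed from the preceding terms. If the Hessian of the cost lies between $\lambda>0$ and $\mu$, then about $\frac12\sqrt{\mu/\lambda}\,\log(2/\varepsilon)$ terms reduce the error in the Riccati matrix by the factor $\varepsilon$. This number does not depend on the dimensions or on the filtration. Our second result applies the series to the problem of \cite{CL2} and gives both the Riccati solution and the adjoint process. The size of $DR^{-1}D^\top$ affects only the speed, and the number of regimes and the switching rates do not enter the error factor. Our last result shows that the Kleinman--Wonham iteration, started from zero and damped by any deterministic scalar step sizes, has no dimension-free rate.

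Several ideas are borrowed. The Hilbert space form of the cost is used as in \cite{SXY}. Continuing a quadratic minimum analytically in a parameter, and speeding up its expansion by a change of variable, come from the theory of composite materials \cite{GP,EM}. The weights are those of Chebyshev acceleration \cite{GV}. Expansions of nonlinear BSDEs into linear ones appear in \cite{FT}, and a scalar quadratic recursion of a similar kind appears in \cite{FGR}. The main work here is to solve the SRE, with BMO estimates, for complex shifts of the control weight outside a segment. This makes the expansion global. The negative result rests on the unboundedness of triangular truncation \cite{KP}, which was used for the Gauss--Seidel method in \cite{Os} and for matrix martingales in \cite{NPTV,Me}.

Section 2 sets up the problem and states the theorems. Section 3 proves them in the same order.

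\section{Formulation of the problem and main results}
Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions and carry a one-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. The filtration is otherwise arbitrary, so it may contain a Markov chain. Processes are progressively measurable, $\tau$ denotes a stopping time with values in $[0,T]$, and $\E_\tau=\E[\,\cdot\,|\mathcal F_\tau]$.

Vectors and matrices may be complex, and $\top$ is transposition without conjugation. We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ for the trace norm, $\|\cdot\|_\infty$ for the essential supremum of the \emph{operator} norm, and $\Sym Z=(Z+Z^\top)/2$. We use the Banach spaces
\begin{align*}
\sB&=\Big\{\phi:\ \|\phi\|_{\bmo}^2=\sup_\tau\Big\|\E_\tau\int_\tau^T|\phi|^2dt\Big\|_\infty<\infty\Big\},\\
\sC&=\Big\{F=F^\top:\ \|F\|_{\sC}=\sup_\tau\Big\|\E_\tau\int_\tau^T|F|_1dt\Big\|_\infty<\infty\Big\}.
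\end{align*}
The space $\cU_\tau$ consists of the $m$-dimensional processes on $(\tau,T]$ with $\|u\|^2=\E\int_\tau^T|u|^2dt<\infty$. On it we use the bilinear form $(u,v)=\E\int_\tau^Tu^\top v\,dt$.

For $\xi\in L^2(\mathcal F_\tau)$ and $u\in\cU_\tau$, consider the $n$-dimensional state equation
\begin{equation}\label{state}
dX=(AX+Bu)dt+(CX+Du)dW,\qquad X(\tau)=\xi,
\end{equation}
and the cost
\[
J(\tau,\xi;u)=\E\Big[X(T)^\top GX(T)+\int_\tau^T\big(X^\top QX+2u^\top SX+u^\top Ru\big)dt\Big].
\]
For real $\xi$, let $V(\tau,\xi)$ be the infimum of $J(\tau,\xi;u)$ over real $u\in\cU_\tau$. Our assumptions are the following.

\medskip\noindent
$(\mathscr A1)$ The processes $A,B,C,D,Q,S,R$ and the $\mathcal F_T$-measurable matrix $G$ are real and bounded in $\|\cdot\|_\infty$ by some $L_0\ge1$. The matrices $Q,R,G$ are symmetric.

\medskip\noindent
$(\mathscr A2)$ There are constants $0\le\lambda<\mu$ such that $\lambda\|u\|^2\le J(0,0;u)\le\mu\|u\|^2$ for all real $u\in\cU_0$.

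\medskip\noindent
An upper bound $\mu$ always exists under $(\mathscr A1)$. Uniform convexity means that one can take $\lambda>0$. The letter $c$ denotes constants depending only on $T,L_0,\lambda,\mu$. Any further dependence is shown by subscripts.

A \emph{gain} is an $m\times n$ process $\Theta$ with $\int_0^T|\Theta|^2dt<\infty$ a.s. Equation \eqref{state} with $u=\Theta X$ then has a unique solution, and its fundamental matrix is invertible \cite[Chapter V]{Pr}. We call $\Theta$ \emph{$\kappa$-admissible} if this solution satisfies $\|\Theta X\|^2\le\kappa\E|\xi|^2$ for all $(\tau,\xi)$. It is \emph{admissible} if this holds for some $\kappa$.

\subsection{Stochastic Riccati equation and linear BSDEs}
Put
\[
\Pi(P,\Lambda)=PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda,\qquad
\Sigma(P,\Lambda)=B^\top P+D^\top PC+D^\top\Lambda .
\]
In every BSDE below, $M$ is an unknown local martingale with $M(0)=0$ and $[M,W]=0$, and we omit it when naming a solution. The SRE is
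\begin{equation}\label{sre}
\left\{\begin{aligned}
&dP=-\big[\Pi(P,\Lambda)+Q-\cS^\top N^{-1}\cS\big]dt+\Lambda\,dW+dM,\qquad P(T)=G,\\
&\cS=S+\Sigma(P,\Lambda),\qquad N=R+D^\top PD .
\end{aligned}\right.
\end{equation}

\begin{definition}
A solution of \eqref{sre} is a pair of symmetric processes $(P,\Lambda)$ satisfying it, with $P$ bounded and c\`adl\`ag, $\Lambda\in\sB$, and $N^{-1}$ bounded. It is \emph{stabilizing} if its gain $\Theta=-N^{-1}\cS$ is admissible.
\end{definition}

We now define the terms of the series. Set
\[
\beta=\frac{2(\mu+\lambda)}{\mu-\lambda},\qquad \gamma=\frac4{\mu-\lambda},\qquad
\rho=\frac{\sqrt\mu-\sqrt\lambda}{\sqrt\mu+\sqrt\lambda},
\]
so that $\rho+\rho^{-1}=\beta$. Let $(P_0,\Lambda_0)$ solve
\begin{equation}\label{rec0}
dP_0=-[\Pi(P_0,\Lambda_0)+Q]dt+\Lambda_0dW+dM,\qquad P_0(T)=G.
\end{equation}
Put $\cS_0=S+\Sigma(P_0,\Lambda_0)$, $N_0=R+D^\top P_0D$ and $\Theta_{-1}=\Theta_0=0$. For $j\ge1$ define successively
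\begin{equation}\label{rec}
\left\{\begin{aligned}
&\Theta_j=\beta\Theta_{j-1}-\Theta_{j-2}-\gamma\Big(\cS_{j-1}+\sum_{l=1}^{j-1}N_{j-1-l}\Theta_l\Big),\\
&dP_j=-\Big[\Pi(P_j,\Lambda_j)+\Sym\sum_{l=1}^{j}\cS_{j-l}^\top\Theta_l\Big]dt+\Lambda_jdW+dM,\qquad P_j(T)=0,\\
&\cS_j=\Sigma(P_j,\Lambda_j),\qquad N_j=D^\top P_jD .
\end{aligned}\right.
\end{equation}
The source in the $j$-th BSDE is known from the earlier steps, and the unknowns are multiplied only by $A$ and $C$. By Lemma \ref{lyap} below, each step has a unique solution with $P_j$ bounded and $\Lambda_j\in\sB$.

For $k\ge1$ we use the numbers
\[
\varepsilon_k=\frac{2\rho^k}{1+\rho^{2k}},\qquad
w_{kj}=\frac{\rho^j+\rho^{2k-j}}{1+\rho^{2k}}\quad(0\le j<k),\qquad w_{kk}=\frac{\varepsilon_k}{2},
\]
and we write $P^{[k]}=\sum_{j=0}^kw_{kj}P_j$. The sums $\Lambda^{[k]}$ and $\Theta^{[k]}$ are defined in the same way. Note that $\varepsilon_k\le2\exp(-2k\sqrt{\lambda/\mu})$.

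\subsection{Regime switching and the adjoint BSDE}
The model of \cite{CL2} has a Markov chain $\alpha$ on $\{1,\dots,\ell\}$, independent of $W$, with generator $(q_{ii'})$. The filtration is generated by $W$ and $\alpha$. The state equation and the cost are
\begin{equation}\label{nonhom}
\begin{aligned}
&dX=(AX+Bu+b)dt+(CX+Du+\sigma)dW,\qquad X(0)=x,\\
&\E\Big[(X(T)-g)^\top G(X(T)-g)+\int_0^T\big((X-q)^\top Q(X-q)+(u-r)^\top R(u-r)\big)dt\Big],
\end{aligned}
\end{equation}
with all data evaluated at the current regime. The assumptions of \cite{CL2}, apart from smallness, are as follows.

\medskip\noindent
$(\mathscr A3)$ In each regime the data are real, bounded and adapted to the augmented filtration of $W$. The weights are symmetric, $Q\ge0$, $G\ge0$, and $R$ is uniformly positive definite.

\medskip\noindent
In regime $i$, with $N=R+D^\top PD$ and $\Gamma=N^{-1}\Sigma(P,\Lambda)$, the Riccati system and the adjoint BSDE read
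\begin{align}
dP&=-\Big[\Pi(P,\Lambda)+Q-\Gamma^\top N\Gamma+\sum_{i'}q_{ii'}P(t,i')\Big]dt+\Lambda\,dW,\qquad P(T)=G,\label{sys}\\
dK&=-\Big[(A-B\Gamma)^\top K+(C-D\Gamma)^\top L+\Gamma^\top(D^\top P\sigma-Rr)+Qq-Pb\notag\\
&\qquad\quad-(C^\top P+\Lambda)\sigma+\sum_{i'}q_{ii'}K(t,i')\Big]dt+L\,dW,\qquad K(T)=Gg.\label{adj}
\end{align}
Solutions are adapted to $W$, with $P,K$ bounded and $\Lambda,L\in\sB$.

For the state $(X,1)$ and the control $R^{1/2}u$, problem \eqref{nonhom} is homogeneous, with data
\begin{equation}\label{aug}
\begin{gathered}
\bar A=\begin{pmatrix}A&b\\0&0\end{pmatrix},\quad
\bar B=\begin{pmatrix}BR^{-1/2}\\0\end{pmatrix},\quad
\bar C=\begin{pmatrix}C&\sigma\\0&0\end{pmatrix},\quad
\bar D=\begin{pmatrix}DR^{-1/2}\\0\end{pmatrix},\quad \bar R=I,\\
\bar S=\big(0,\,-R^{1/2}r\big),\quad
\bar Q=\begin{pmatrix}Q&-Qq\\-q^\top Q&q^\top Qq+r^\top Rr\end{pmatrix},\quad
\bar G=\begin{pmatrix}G&-Gg\\-g^\top G&g^\top Gg\end{pmatrix}.
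\end{gathered}
\end{equation}
We denote by $(\bar P_j(\cdot,i),\bar\Lambda_j(\cdot,i))$ the result of \eqref{rec0}--\eqref{rec} for these data, with $dM$ deleted and $\sum_{i'}q_{ii'}\bar P_j(t,i')$ added inside the bracket of the $j$-th BSDE.

\subsection{Main results}
Let $\psi(z)=1-\beta z+z^2$ and $s(z)=\psi(z)/(\gamma z)$. The function $s$ maps $\{0<|z|<1\}$ onto $\mathbb C\setminus[-\mu,-\lambda]$. The first theorem says that the recursion converges on the whole unit disc.

\begin{theorem}\label{th-1}
Let $(\mathscr A1)$ and $(\mathscr A2)$ hold. For every $a\in(0,1)$ and $j\ge0$,
\begin{equation}\label{cauchy}
\|P_j\|_\infty+n^{-1/2}\big(\|\Lambda_j\|_{\bmo}+\|\Theta_j\|_{\bmo}\big)\le c_a\,a^{-j}.
\end{equation}
For $0<|z|<1$, the pair $\sum_jz^j(P_j,\Lambda_j)$ is a stabilizing solution of \eqref{sre} with $R$ replaced by $R+s(z)I$, and its gain is $\sum_jz^j\Theta_j$.
\end{theorem}

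If $\lambda>0$, then $\rho<1$ and $s(\rho)=0$. This leads to our main result.

\begin{theorem}\label{th-2}
Let $(\mathscr A1)$ and $(\mathscr A2)$ hold with $\lambda>0$.
\begin{enumerate}
\item[(i)] SRE \eqref{sre} has exactly one stabilizing solution. Together with its gain, it is given by
\[
(P,\Lambda,\Theta)=\sum_{j=0}^\infty\rho^j(P_j,\Lambda_j,\Theta_j).
\]
Moreover $N\ge\lambda I$, $V(\tau,\xi)=\E[\xi^\top P(\tau)\xi]$, and the feedback $u=\Theta X$ is optimal.
\item[(ii)] For every $k\ge1$, almost surely on $[0,T]$,
\begin{equation}\label{main}
-\varepsilon_k(P_0-P)\le P^{[k]}-P\le\varepsilon_k(P_0-P).
\end{equation}
For every $\theta\in(\rho,1)$,
\begin{equation}\label{bmoerr}
\|\Lambda^{[k]}-\Lambda\|_{\bmo}+\|\Theta^{[k]}-\Theta\|_{\bmo}\le c_\theta\sqrt n\,\theta^k .
\end{equation}
\item[(iii)] Fix $\lambda,\mu,k$. No choice of real weights $w_{k1},\dots,w_{kk}$ makes \eqref{main} hold with a constant smaller than $\varepsilon_k$ for all such problems, even with $n=m=1$.
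\end{enumerate}
\end{theorem}

The same terms produce nearly optimal controls. Fix $\tau$ and a real $\xi$, and let $X_0$ solve \eqref{state} with $u=0$. For $j\ge1$ put $u_j=\sum_{l=1}^j\Theta_lX_{j-l}$, and let $X_j$ solve \eqref{state} with control $u_j$ and initial value $0$.

\begin{theorem}\label{th-3}
Under the conditions of Theorem \ref{th-2}, the control $u^{[k]}=\sum_{j=1}^kw_{kj}u_j$ satisfies
\[
J(\tau,\xi;u^{[k]})-V(\tau,\xi)\le\varepsilon_k^2\big(J(\tau,\xi;0)-V(\tau,\xi)\big).
\]
For $\theta\in(\rho,1)$ there is $c_\theta$ such that, whenever $c_\theta n\theta^{2k}\le1$, the gain $\Theta^{[k]}$ is admissible and its cost is at most $V(\tau,\xi)+c_\theta n\theta^{2k}\E|\xi|^2$.
\end{theorem}

We next return to regime switching. In the following statement, norms are maximized over the regimes.

\begin{theorem}\label{th-4}
Let $(\mathscr A3)$ hold. Take $\lambda=1$ and any $\mu>1$ with
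\begin{equation}\label{mu}
\mu\ge1+e^{(1+2\|A\|_\infty+2\|C\|_\infty^2)T}\big(\|G\|_\infty+T\|Q\|_\infty\big)
\big(\|BR^{-1}B^\top\|_\infty+2\|DR^{-1}D^\top\|_\infty\big).
\end{equation}
Then \eqref{sys} has a unique solution with $P\ge0$, and \eqref{adj} has a unique solution. In each regime they are blocks of
\[
\bar P=\begin{pmatrix}P&-K\\-K^\top&h\end{pmatrix}=\sum_{j=0}^\infty\rho^j\bar P_j,\qquad
\bar\Lambda=\begin{pmatrix}\Lambda&-L\\-L^\top&*\end{pmatrix}=\sum_{j=0}^\infty\rho^j\bar\Lambda_j .
\]
These series converge geometrically in $\|\cdot\|_\infty$ and in $\sB$, respectively, and
\[
\|\bar P^{[k]}-\bar P\|_\infty\le2e^{-2k/\sqrt\mu}\,\|\bar P_0\|_\infty .
\]
The feedback $u=-\Gamma X-N^{-1}(D^\top P\sigma-Rr-B^\top K-D^\top L)$ is optimal for \eqref{nonhom}. The optimal value from regime $i$ is $x^\top P(0,i)x-2K(0,i)^\top x+h(0,i)$.
\end{theorem}

Finally we compare the series with the classical method. The cost matrix of an admissible gain $\Theta$ solves
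\begin{equation}\label{eval}
dP=-\big[\Pi(P,\Lambda)+Q+\cS^\top\Theta+\Theta^\top\cS+\Theta^\top N\Theta\big]dt+\Lambda\,dW+dM,\qquad P(T)=G,
\end{equation}
where $\cS$ and $N$ are defined as in \eqref{sre}. \emph{Policy iteration} with step sizes $\eta_i\in[0,1]$ starts from $\Theta^{(0)}=0$. It solves \eqref{eval} with $\Theta=\Theta^{(i)}$ to obtain $P^{(i)},\cS^{(i)},N^{(i)}$, and then sets
\[
\Theta^{(i+1)}=(1-\eta_i)\Theta^{(i)}-\eta_i(N^{(i)})^{-1}\cS^{(i)} .
\]
The choice $\eta_i=1$ is the Kleinman--Wonham iteration.

\begin{theorem}\label{th-5}
For every $k\ge1$ there is a problem on the Brownian filtration with
\[
T=1,\qquad A=B=C=Q=S=0,\qquad R=I,\qquad\|D\|_\infty\le1,\qquad0\le G\le2I,
\]
on which policy iteration is well defined and $\|P^{(k)}-P\|_\infty\ge1/24$ for every choice of numbers $\eta_0,\dots,\eta_{k-1}\in[0,1]$. For the choice $\eta_i=1$ alone, such a problem exists with $n\le\exp(400\cdot3^k)$.
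\end{theorem}

All these problems satisfy $(\mathscr A2)$ with $\lambda=1$ and $\mu=3$. Hence \eqref{main} gives $\|P^{[k]}-P\|_\infty\le4(2-\sqrt3)^k$ for each of them.

\begin{remark}
Solvability itself is known for Brownian and regime-switching filtrations \cite{Ta,SXY,WLXZ}, and the device \eqref{aug} is standard. What is new is the series, its error bounds, the complex continuation and Theorem \ref{th-5}. The proofs use no earlier existence theorem for Riccati equations. Our bounds count linear matrix BSDEs, not arithmetic operations. For the static gain $\Theta^{[k]}$ they require $O(\log n)$ additional terms, and we do not claim that this is necessary.
\end{remark}

\section{Proofs of the main results}
We use two standard estimates. The solution of \eqref{state} satisfies
\begin{equation}\label{sde}
\E\sup_{[\tau,T]}|X|^2\le c\big(\E|\xi|^2+\|u\|^2\big).
\end{equation}
If $f\ge0$ and $\E_\tau\int_\tau^Tf\,dt\le\nu$ for every $\tau$, then for every continuous adapted $X$,
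\begin{equation}\label{car}
\E\int_\tau^Tf|X|^2dt\le\nu\,\E\sup_{[\tau,T]}|X|^2,\qquad
\E\Big(\int_0^Tf\,dt\Big)^2\le2\nu^2 .
\end{equation}
For the first inequality, apply the hypothesis at the first time $|X|^2$ exceeds a level, and integrate over the levels. For the second, condition on $\mathcal F_t$ in $2\E\int_0^Tf(t)\int_t^Tf(t')\,dt'dt$.

\subsection{Linear BSDEs with an admissible gain}
Let $\Pi_\Theta$ be $\Pi$ with $A,C$ replaced by $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$. Thus
\begin{equation}\label{pitheta}
\Pi_\Theta(Z,\Lambda)=\Pi(Z,\Lambda)+\Sigma(Z,\Lambda)^\top\Theta+\Theta^\top\Sigma(Z,\Lambda)+\Theta^\top D^\top ZD\Theta .
\end{equation}

\begin{lemma}\label{lyap}
Let $(\mathscr A1)$ hold and let $\Theta$ be a $\kappa$-admissible gain, possibly complex. Then $\|\Theta\|_{\bmo}^2\le c_\kappa n$. For $F\in\sC$ and a bounded symmetric $\mathcal F_T$-measurable $H$, the equation
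\begin{equation}\label{lin}
dZ=-[\Pi_\Theta(Z,\Lambda)+F]dt+\Lambda\,dW+dM,\qquad Z(T)=H,
\end{equation}
has a unique symmetric solution with $Z$ bounded. It satisfies
\begin{equation}\label{linest}
\|Z\|_\infty\le c_\kappa\big(\|H\|_\infty+\|F\|_{\sC}\big),\qquad
\|\Lambda\|_{\bmo}^2\le c_\kappa\big(n\|Z\|_\infty^2+\|Z\|_\infty\|F\|_{\sC}\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} By \eqref{sde}, closed-loop states satisfy $\E\sup|X|^2\le c_\kappa\E|\xi|^2$. Suppose for now only that $F$ is symmetric and that
\begin{equation}\label{weak}
\E\int_\tau^T|X^\top FX|\,dt\le\nu\,\E|\xi|^2
\end{equation}
for all these states. With $\Phi$ the closed-loop fundamental matrix, let $Z$ be the c\`adl\`ag version of
\[
Z(t)=(\Phi(t)^{-1})^\top\,\E_t\Big[\Phi(T)^\top H\Phi(T)+\int_t^T\Phi^\top F\Phi\,dt'\Big]\Phi(t)^{-1}.
\]
Take $\xi=x1_E$ with $E\in\mathcal F_t$, and polarize in $x$. This gives $\|Z\|_\infty\le c_\kappa(\|H\|_\infty+\nu)$.

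By It\^o's formula and the Kunita--Watanabe decomposition, $dZ=-f\,dt+\Lambda\,dW+dM$ for some $f,\Lambda,M$. The drift of $\Phi^\top Z\Phi$ equals both $\Phi^\top(\Pi_\Theta(Z,\Lambda)-f)\Phi$ and $-\Phi^\top F\Phi$. Hence \eqref{lin} holds. For any bounded solution, $X^\top ZX+\int X^\top FX\,dt$ is a local martingale with integrable supremum. It is therefore a martingale, which proves uniqueness.

\emph{Step 2: the bound on $\Theta$.} Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ and $\mathbb C^m$ with $\mathbb R^{2m}$, we may assume that $\Theta$ is real. Step 1 applies to $F=\Theta^\top\Theta$ and $H=0$, and gives $0\le Z\le\kappa I$. Let $\delta=1/(6L_0^2)$. Then $Z'=Z+\delta I$ satisfies the differential equation in \eqref{lin} with source
\[
F'=\Theta^\top\Theta-\delta\big(A_\Theta+A_\Theta^\top+C_\Theta^\top C_\Theta\big)\ge\tfrac12\Theta^\top\Theta-I .
\]
Put $U=(Z')^{-1}$ and apply It\^o's formula to $\tr U$. This is a convex function of $Z'$, so the second-order and jump terms from $M$ form a nondecreasing process. The remaining drift is
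\begin{align*}
&\tr\Big(U\big[Z'A_\Theta+A_\Theta^\top Z'+F'+(C_\Theta+U\Lambda)^\top Z'(C_\Theta+U\Lambda)\big]U\Big)\\
&\qquad\ge-\frac{2L_0}{\delta}\big(n+\sqrt n\,|\Theta|\big)+\frac{|\Theta|^2}{2(\kappa+\delta)^2}-\frac n{\delta^2}
\ \ge\ \frac{|\Theta|^2}{4(\kappa+\delta)^2}-c_\kappa n .
\end{align*}
Since $0\le\tr U\le n/\delta$, localization and conditional expectation give $\|\Theta\|_{\bmo}^2\le c_\kappa n$.

\emph{Step 3: the estimates.} For $F\in\sC$, \eqref{car} gives \eqref{weak} with $\nu=c_\kappa\|F\|_{\sC}$. Step 1 then yields the solution and the first estimate. It\^o's formula for $|Z|^2$ gives, up to any localizing time $\tau'\ge\tau$,
\[
\E_\tau\int_\tau^{\tau'}|\Lambda|^2dt\le n\|Z\|_\infty^2+2\|Z\|_\infty\,\E_\tau\int_\tau^{\tau'}\big(|\Pi_\Theta(Z,\Lambda)|_1+|F|_1\big)dt .
\]
Moreover $|\Pi_\Theta(Z,\Lambda)|_1\le c\|Z\|_\infty(n+|\Theta|^2)+c|\Lambda|(n+|\Theta|^2)^{1/2}$. Young's inequality and Step 2 give the second estimate.
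\end{proof}

The zero gain is admissible, and $|\phi_1^\top\phi_2|_1\le|\phi_1||\phi_2|$. So the lemma shows by induction that \eqref{rec0}--\eqref{rec} is well defined. By \eqref{pitheta}, it also solves \eqref{eval} for every admissible gain.

\begin{lemma}\label{square}
Let $(\mathscr A1)$ hold, $\Theta\in\sB$ and $s\in\mathbb C$. Let $(P,\Lambda)$ be symmetric, with $P$ bounded and $\Lambda\in\sB$, and solve \eqref{eval} with $N+sI$ in place of $N$. Put $\mathcal E=(N+sI)\Theta+\cS$. Then for all $(\tau,\xi,u)$, with $v=u-\Theta X$,
\begin{equation}\label{sq}
J(\tau,\xi;u)+s\,(u,u)=\E[\xi^\top P(\tau)\xi]+\big((N+sI)v,v\big)+2(\mathcal EX,v).
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $X^\top PX$, plus the running cost, plus $s\,u^\top u$, equals $v^\top(N+sI)v+2v^\top\mathcal EX$. By \eqref{sde} and \eqref{car}, both $\Theta X$ and $\mathcal EX$ belong to $\cU_\tau$. So the local martingale part has integrable supremum, and we may take expectations.
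\end{proof}

\subsection{Convergence on the unit disc}
For fixed $(\tau,\xi)$ we can write
\begin{equation}\label{hilbert}
J(\tau,\xi;u)=\E[\xi^\top P_0(\tau)\xi]+2(\mathfrak g,u)+(\cH u,u).
\end{equation}
Here $\mathfrak g\in\cU_\tau$ is linear in $\xi$, with $\|\mathfrak g\|^2\le c\E|\xi|^2$, and $\cH$ is a real self-adjoint operator on $\cU_\tau$. Extending controls by zero and using $(\mathscr A2)$, we get $\lambda\le\cH\le\mu$. Thus $\cX=(\beta-\gamma\cH)/2$ has spectrum in $[-1,1]$, and
\[
\psi(z)+\gamma z\cH=1-2z\cX+z^2 .
\]
For $|z|<1$ and $x=\cos\vartheta$ we have
\begin{equation}\label{segment}
|1-2zx+z^2|=|1-ze^{\mathrm i\vartheta}|\,|1-ze^{-\mathrm i\vartheta}|\ge(1-|z|)^2 .
\end{equation}
Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind. The function
\begin{equation}\label{uz}
u_z=-\gamma z(1-2z\cX+z^2)^{-1}\mathfrak g=-\gamma\sum_{j\ge1}z^j\,\mathsf U_{j-1}(\cX)\mathfrak g
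\end{equation}
is holomorphic on the unit disc. For $z\ne0$ it equals $-(\cH+s(z))^{-1}\mathfrak g$. It is then the only critical point of $u\mapsto J(\tau,\xi;u)+s(z)(u,u)$.

\begin{proof}[Proof of Theorem \ref{th-1}]
\emph{Step 1: a local branch.} For $F\in\sC$, let $(P,\Lambda)$ solve \eqref{lin} with $\Theta=0$, source $F$ and terminal value $G$. By Lemma \ref{lyap}, the processes $P,N$ (in $\|\cdot\|_\infty$) and $\Lambda,\cS$ (in $\sB$) are continuous affine functions of $F$. Let $\mathcal O\subset\mathbb C\times\sC$ be the open set on which $\widehat N=\psi(z)I+\gamma zN$ has a bounded inverse. On $\mathcal O$ define the holomorphic maps
\begin{equation}\label{Psi}
\Theta=-\gamma z\widehat N^{-1}\cS\in\sB,\qquad\Psi(z,F)=F-Q-\cS^\top\Theta\in\sC .
\end{equation}
For $z\neq0$, the equation $\Psi(z,F)=0$ says that $(P,\Lambda)$ solves \eqref{sre} with control weight $R+s(z)I$ and gain $\Theta$.

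Let $(\dot P,\dot\Lambda)$ be the variation of $(P,\Lambda)$ caused by $\dot F$. Differentiating and using \eqref{pitheta}, we find
\[
\partial_F\Psi(z,F)\dot F=\dot F-(\Pi_\Theta-\Pi)(\dot P,\dot\Lambda).
\]
So solving $\partial_F\Psi\,\dot F=F'$ amounts to solving \eqref{lin} for $(\dot P,\dot\Lambda)$ with gain $\Theta$, source $F'$ and $H=0$, and then setting $\dot F=F'+(\Pi_\Theta-\Pi)(\dot P,\dot\Lambda)$. By Lemma \ref{lyap},
\begin{equation}\label{inv}
\text{if $\Theta$ is $\kappa$-admissible, then $\partial_F\Psi$ has an inverse of norm at most $c_{\kappa,n}$.}
\end{equation}

At $(0,Q)$ we have $\Psi=0$ and $\Theta=0$. The implicit function theorem gives a holomorphic solution $F_z$ of $\Psi(z,F_z)=0$ near $z=0$. Let $a_0\le1$ be the largest radius such that it extends holomorphically to $|z|<a_0$ with $(z,F_z)\in\mathcal O$. Denote the associated processes by $P^z,\Lambda^z,\cS^z,\widehat N^z,\Theta^z$. For $0<|z|<a_0$, identity \eqref{sq} holds with $s=s(z)$ and $\mathcal E=0$.

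\emph{Step 2: the branch is stabilizing.} Fix $(\tau,\xi)$ and write $X^u$ for the state controlled by $u$. For small $z\ne0$ the norm $\|\Theta^z\|_{\bmo}$ is small. By \eqref{sde} and \eqref{car}, the map $u\mapsto\Theta^zX^u$ is then a contraction of $\cU_\tau$. Its fixed point has $v=0$, so it is a critical point of the right side of \eqref{sq}, and hence equals $u_z$. Thus
\begin{equation}\label{closed}
u_z=\Theta^zX^{u_z}
\end{equation}
for small $z$. Both sides are holomorphic with values in $\cU_\tau$, so \eqref{closed} holds for all $|z|<a_0$. By \eqref{segment} and \eqref{uz}, $\Theta^z$ is therefore $\kappa$-admissible with $\kappa=c(1-|z|)^{-4}$.

Taking $u=u_z$ in \eqref{sq} and \eqref{hilbert} gives
\begin{equation}\label{resolvent}
\E[\xi^\top P^z(\tau)\xi]=\E[\xi^\top P_0(\tau)\xi]+(\mathfrak g,u_z).
\end{equation}
With $\xi=x1_E$ and polarization, this yields $\|P^z\|_\infty\le c(1-|z|)^{-2}$.

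\emph{Step 3: $\widehat N^z$ does not degenerate.} Fix $0<|z|<a_0$. The set $\{1-2zx+z^2:|x|\le1\}$ is a segment. By \eqref{segment}, there is $\omega_z\in\mathbb C$ with $|\omega_z|=1$ such that
\[
\operatorname{Re}\big[\omega_z(1-2zx+z^2)\big]\ge(1-|z|)^2,\qquad x\in[-1,1].
\]
For real $z$ we take $\omega_z=1$. Polarize \eqref{sq} with $\tau=0$ and $\xi=0$, multiply by $\gamma z$, and evaluate at the pair $(u,\overline u)$. The state controlled by $\overline u$ is $\overline X$, so
\begin{equation}\label{accr}
\operatorname{Re}\Big[\omega_z\big(\widehat N^z(u-\Theta^zX),\,\overline u-\Theta^z\overline X\big)\Big]
=\operatorname{Re}\Big[\omega_z\big((1-2z\cX+z^2)u,\overline u\big)\Big]\ge(1-|z|)^2\|u\|^2 .
\end{equation}

Let $w$ be a bounded control, and split $[0,T]$ into equal intervals $I_1,\dots,I_p$. Let $u^l$ vanish before $I_l$, equal $w$ on $I_l$, and follow the feedback $\Theta^z$ after $I_l$. By Step 2, $u^l\in\cU_0$. If $X^l$ is its state, then $u^l-\Theta^zX^l$ vanishes outside $I_l$. Put $Y=\sum_lX^l1_{I_l}$. Summing \eqref{accr} over $l$, we obtain
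\[
\operatorname{Re}\Big[\omega_z\big(\widehat N^z(w-\Theta^zY),\,\overline w-\Theta^z\overline Y\big)\Big]\ge(1-|z|)^2\|w\|^2 .
\]
Since $\E\sup_{I_l}|X^l|^4=O(p^{-2})$ uniformly in $l$, we have $\E\sup|Y|^4=O(p^{-1})$. The Cauchy--Schwarz inequality and the second bound in \eqref{car} show that $\Theta^zY$ and $\Theta^z\overline Y$ tend to zero in $\cU_0$ as $p\to\infty$. Since $w$ is arbitrary, almost everywhere
\begin{equation}\label{Nlower}
\operatorname{Re}\big[\omega_z\,\overline y^{\top}\widehat N^zy\big]\ge(1-|z|)^2|y|^2,\qquad y\in\mathbb C^m .
\end{equation}
In particular $\|(\widehat N^z)^{-1}\|_\infty\le(1-|z|)^{-2}$.

\emph{Step 4: continuation.} Let $a<1$, and consider $z$ with $|z|\le a$ and $|z|<a_0$. Step 2 and Lemma \ref{lyap} give $\|P^z\|_\infty\le c_a$ and $\|\Theta^z\|_{\bmo}\le c_a\sqrt n$. From $F_z=Q+(\cS^z)^\top\Theta^z$ and \eqref{linest} we get
\[
\|F_z\|_{\sC}\le c_a\big(n+\sqrt n\,\|\Lambda^z\|_{\bmo}\big),\qquad
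\|\Lambda^z\|_{\bmo}^2\le c_a\big(n+\|F_z\|_{\sC}\big).
\]
Consequently
\begin{equation}\label{uniform}
\|P^z\|_\infty+n^{-1/2}\big(\|\Lambda^z\|_{\bmo}+\|\Theta^z\|_{\bmo}\big)+n^{-1}\|F_z\|_{\sC}\le c_a .
\end{equation}

Suppose that $a_0<1$. By \eqref{uniform} and Step 3, the balls of some fixed radius around the points $(z,F_z)$, $|z|<a_0$, lie in $\mathcal O$, and $\Psi$ is uniformly bounded on them. Cauchy's estimates bound its derivatives on smaller balls. By \eqref{inv} and Step 2, $(\partial_F\Psi)^{-1}$ is uniformly bounded at the centres. The implicit function theorem therefore extends $F_z$, with graph in $\mathcal O$, to a disc of one fixed radius around every point of $\{|z|<a_0\}$.

If two of these discs meet, their intersection is connected and meets $\{|z|<a_0\}$, so the two extensions agree. Thus $F_z$ extends to a larger disc, which is a contradiction. Hence $a_0=1$.

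Finally, compare powers of $z$ in
\[
\widehat N^z\Theta^z=-\gamma z\cS^z,\qquad F_z=Q+\Sym\big((\cS^z)^\top\Theta^z\big).
\]
The Taylor coefficients of $(P^z,\Lambda^z,\Theta^z)$ satisfy \eqref{rec0}--\eqref{rec}, so they are $(P_j,\Lambda_j,\Theta_j)$. Cauchy's estimates and \eqref{uniform} give \eqref{cauchy}.
\end{proof}

Comparing coefficients in \eqref{uz}, \eqref{closed} and \eqref{resolvent}, we also obtain
\begin{equation}\label{moments}
u_j=-\gamma\,\mathsf U_{j-1}(\cX)\mathfrak g,\qquad
\E[\xi^\top P_j(\tau)\xi]=-\gamma\big(\mathsf U_{j-1}(\cX)\mathfrak g,\mathfrak g\big),\qquad j\ge1 .
\end{equation}

\begin{remark}
If $\lambda=0$, then $s(z)=(1-z)^2/(\gamma z)$ decreases to $0$ as $z\uparrow1$. For real $\xi$ and $0<z<1$, \eqref{resolvent} is the minimum of $J+s(z)\|u\|^2$. So for every convex problem satisfying $(\mathscr A1)$, the value $V(\tau,\xi)\in[-\infty,\infty)$ is the Abel sum of $\sum_j\E[\xi^\top P_j(\tau)\xi]$.
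\end{remark}

\subsection{Error bounds and nearly optimal controls}
\begin{proof}[Proof of Theorem \ref{th-2}]
(i) Theorem \ref{th-1} at $z=\rho$ gives a real stabilizing solution. Since $\widehat N^\rho=\gamma\rho N$, inequality \eqref{Nlower} gives $N\ge(1-\rho)^2(\gamma\rho)^{-1}I=\lambda I$.

For any stabilizing solution, \eqref{sq} holds with $s=0$ and $\mathcal E=0$. Its closed-loop control is then a critical point of $J$, so for real $\xi$ it is the minimizer $u^*=-\cH^{-1}\mathfrak g$. It follows that $\E[\xi^\top P(\tau)\xi]=V(\tau,\xi)$. This determines $P$, and therefore $\Lambda$.

(ii) The sequence $(\rho^j+\rho^{2k-j})/(1+\rho^{2k})$ satisfies $y_{j-1}+y_{j+1}=\beta y_j$. It equals $1$ at $j=0$ and $\varepsilon_k$ at $j=k$, and it is symmetric about $k$. Use $2x\mathsf U_{j-1}=\mathsf U_j+\mathsf U_{j-2}$ and $2\mathsf T_k=\mathsf U_k-\mathsf U_{k-2}$, with $\mathsf U_{-1}=0$. This gives
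\begin{equation}\label{cheb}
(\beta-2x)\sum_{j=1}^kw_{kj}\mathsf U_{j-1}(x)=1-\varepsilon_k\mathsf T_k(x).
\end{equation}
Since $\beta-2\cX=\gamma\cH$, equations \eqref{moments} and \eqref{cheb} imply
\[
\E[\xi^\top(P^{[k]}-P)(\tau)\xi]=\varepsilon_k\big(\cH^{-1}\mathsf T_k(\cX)\mathfrak g,\mathfrak g\big),\qquad
\E[\xi^\top(P_0-P)(\tau)\xi]=(\cH^{-1}\mathfrak g,\mathfrak g).
\]
The operators $\cH$ and $\cX$ commute, and $|\mathsf T_k|\le1$ on $[-1,1]$. Taking real $\xi=x1_E$ with $E\in\mathcal F_\tau$ and using right-continuity, we get \eqref{main}.

Next, $|w_{kj}-\rho^j|\le\rho^{2k-j}$ for $j\le k$. Apply \eqref{cauchy} with $a=\rho/\theta$. The left side of \eqref{bmoerr} is then at most
\[
c_\theta\sqrt n\Big(\sum_{j\le k}\rho^{2k-j}a^{-j}+\sum_{j>k}\theta^j\Big)\le c_\theta\sqrt n\,\theta^k .
\]

(iii) Use the Brownian filtration and take $n=m=1$, $A=B=C=Q=S=0$, $D=1$, $R=\lambda$ and $G=(\mu-\lambda)1_E$, where $\mathbb P(E)=p\in(0,1)$. Let $\tau=0$ and $\xi=1$. Identify a control $u$ with the centred random variable $f=\int_0^Tu\,dW$. Then
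\[
\cH f=\lambda f+Gf-\E[Gf],\qquad\mathfrak g=G-\E G .
\]
So $(\mathscr A2)$ holds, and a direct calculation gives $\cX\mathfrak g=(2p-1)\mathfrak g$. For arbitrary weights $w_j$, \eqref{moments} yields
\[
\frac{P_0(0)+\sum_{j=1}^kw_jP_j(0)-P(0)}{P_0(0)-P(0)}=\varphi(2p-1),\qquad
\varphi(x)=1-(\beta-2x)\sum_{j=1}^kw_j\mathsf U_{j-1}(x).
\]
The polynomial $\varphi$ has degree at most $k$, and $\varphi(\beta/2)=1$ with $\beta/2>1$. Chebyshev's extremal property gives $\sup_{(-1,1)}|\varphi|\ge1/\mathsf T_k(\beta/2)=\varepsilon_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-3}]
By \eqref{moments} and \eqref{cheb}, $u^{[k]}-u^*=\varepsilon_k\cH^{-1}\mathsf T_k(\cX)\mathfrak g$. The first assertion follows because $J(\tau,\xi;u)-V(\tau,\xi)=(\cH(u-u^*),u-u^*)$.

For the second, put $\Delta=\Theta^{[k]}-\Theta$. Let $u$ follow the feedback $\Theta^{[k]}$ until $\int|u|^2dt$ reaches a level $p$, and the feedback $\Theta$ afterwards. Then $u\in\cU_\tau$ and $|u-\Theta X|\le|\Delta X|$. By \eqref{sq}, \eqref{car} and \eqref{sde},
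\[
\lambda\|u-u^*\|^2\le J(\tau,\xi;u)-V(\tau,\xi)\le c\|\Delta\|_{\bmo}^2\big(\E|\xi|^2+\|u-u^*\|^2\big).
\]
If $c\|\Delta\|_{\bmo}^2\le\lambda/2$, then $\|u-u^*\|^2\le\E|\xi|^2$ for every $p$. Monotone convergence shows that $\Theta^{[k]}$ is admissible. The displayed estimate then holds without stopping, and \eqref{bmoerr} completes the proof.
\end{proof}

\subsection{The Riccati system and the adjoint BSDE}
\begin{proof}[Proof of Theorem \ref{th-4}]
Give $\alpha_0$ the uniform distribution. For the data \eqref{aug}, a zero initial state and a control $u$, It\^o's formula gives
\[
\frac d{dt}\E|X|^2\le\big(1+2\|A\|_\infty+2\|C\|_\infty^2\big)\E|X|^2
+\big(\|BR^{-1}B^\top\|_\infty+2\|DR^{-1}D^\top\|_\infty\big)\E|u|^2 .
\]
By Gronwall's inequality, $(\mathscr A2)$ holds with $\lambda=1$ and the $\mu$ of \eqref{mu}.

Let $\phi(\cdot,i)$ be processes adapted to $W$, and put $\phi^\alpha(t)=\phi(t,\alpha_t)$. The chain is independent of $W$, and from regime $i$ it makes no jump before $T$ with probability at least $e^{q_{ii}T}$. Hence
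\begin{equation}\label{equiv}
\|\phi^\alpha\|_\infty=\max_i\|\phi(\cdot,i)\|_\infty,\qquad
e^{q_{ii}T}\|\phi(\cdot,i)\|_{\bmo}^2\le\|\phi^\alpha\|_{\bmo}^2\le\sum_{i'}\|\phi(\cdot,i')\|_{\bmo}^2 .
\end{equation}

We claim that $(\bar P_j^\alpha,\bar\Lambda_j^\alpha)$ is the $j$-th term of \eqref{rec0}--\eqref{rec} for the switching data. Assume this for smaller indices. The $j$-th system is linear with bounded coefficients, and its source $F$ satisfies $\E(\int|F|dt)^2<\infty$ by \eqref{equiv} and \eqref{car}. Such a system has a unique solution with $\E[\sup|\bar P_j|^2+\int|\bar\Lambda_j|^2dt]<\infty$; see \cite{BDHPS}.

By It\^o's formula, $(\bar P_j^\alpha,\bar\Lambda_j^\alpha)$ solves the $j$-th BSDE of the recursion, with $M$ the compensated sum of its jumps. Uncontrolled states with bounded initial values have moments of all orders. So the uniqueness argument in Lemma \ref{lyap} applies to square-integrable solutions as well, and the claim follows.

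Theorems \ref{th-1} and \ref{th-2}, together with \eqref{equiv}, now give geometric convergence in every regime. The cost is nonnegative, so $0\le\bar P\le\bar P_0$, and \eqref{main} gives the error bound. Summing the linear systems with weights $\rho^j$ and using $\psi(\rho)=0$, we see that $(\bar P,\bar\Lambda)$ solves the Riccati system for the data \eqref{aug}. Its upper left block is \eqref{sys}. The upper right block of its driver is
\[
Pb-A^\top K+C^\top P\sigma+\Lambda\sigma-C^\top L-Qq
-\Gamma^\top\big(D^\top P\sigma-Rr-B^\top K-D^\top L\big)-\sum_{i'}q_{ii'}K(t,i').
\]
This is the driver of $-K$, so \eqref{adj} holds. The feedback and the value follow from Theorem \ref{th-2}(i) with $\xi=(x,1)1_{\{\alpha_0=i\}}$.

It remains to prove uniqueness. Let $(P,\Lambda)$ be any solution of \eqref{sys} with $P\ge0$. Along the homogeneous closed-loop state with $u=-\Gamma^\alpha X$, It\^o's formula and Fatou's lemma give
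\[
\E\int_\tau^Tu^\top R^\alpha u\,dt\le\E[\xi^\top P^\alpha(\tau)\xi].
\]
So $P^\alpha$ is the stabilizing solution for the homogeneous problem, and \eqref{equiv} determines each $P(\cdot,i)$. If $K'$ is the difference of two solutions of \eqref{adj}, then $X^\top K'(t,\alpha_t)$ is a local martingale along the same state. It has integrable supremum and terminal value zero. Since $(\tau,\xi)$ is arbitrary, $K'=0$.
\end{proof}

\subsection{Policy iteration has no dimension-free rate}
\begin{proof}[Proof of Theorem \ref{th-5}]
\emph{Step 1: one iteration.} Consider data of the stated form. Let $\Theta$ be real and admissible, and let $P$ solve \eqref{eval}. By \eqref{sq}, $P\ge0$ and so $N\ge I$. Put $\Xi=\Theta+N^{-1}\cS$, so that $\mathcal E=N\Xi$ and the next gain is $\Theta'=\Theta-\eta\Xi$.

Follow $\Theta'$ up to a localizing time and $\Theta$ afterwards. For this control, \eqref{sq} gives $\|u\|^2\le J\le\E[\xi^\top P(\tau)\xi]$. Hence $\Theta'$ is admissible, and the iteration is well defined. If $X'$ and $P'$ are the state and the cost matrix of $\Theta'$, then \eqref{sq} gives
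\begin{equation}\label{drop}
\E[\xi^\top(P-P')(\tau)\xi]=\eta(2-\eta)(N\Xi X',\Xi X')\ge\|\eta\Xi X'\|^2 .
\end{equation}

For a real $w\in\cU_0$, let $Y^w=\int_0^\cdot Dw\,dW$. Put $\cR w=w-\Theta Y^w$ and $\cR'w=\cR w+\eta\Xi Y^w$. By \eqref{sq}, $J(0,0;w)=(N\cR w,\cR w)+2(N\Xi Y^w,\cR w)$. Therefore
\[
(N\cR'w,\cR w)=\Big(1-\frac\eta2\Big)(N\cR w,\cR w)+\frac\eta2J(0,0;w)\ge\frac12(N\cR w,\cR w).
\]
If $N\le2I$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{half}
\|\cR w\|\le3\|\cR'w\| .
\end{equation}

\emph{Step 2: a block of size $d$.} For $d\ge3$, let $\mathsf L$ be the strictly lower triangular $d\times d$ matrix with
\[
\mathsf L_{ji}=\frac{\sin(\pi(j-i)/2)}{\pi(j-i)},\qquad i<j .
\]
The Toeplitz matrix $\mathsf L+\mathsf L^\top$ has symbol $1_{(-\pi/2,\pi/2)}-\frac12$, so its operator norm is at most $\frac12$. Let $\nu_d$ be the operator norm of $\mathsf L$. Testing on the unit vector $(\mathrm i^j/\sqrt d)_j$ gives
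\[
\nu_d\ge\sum_{l<d,\ l\text{ odd}}\frac{1-l/d}{\pi l}\ge\frac{\log d-1}{2\pi}.
\]
Choose a real unit vector $\mathsf h$ with $|\mathsf L^\top\mathsf h|=\nu_d$, and set
\[
\mathsf g=\frac{\mathsf L^\top\mathsf h}{2\nu_d},\qquad
\mathsf G=I+\begin{pmatrix}0&\mathsf g^\top\\ \mathsf g&\mathsf L+\mathsf L^\top\end{pmatrix}.
\]
Then $|\mathsf g|=\frac12$ and $0\le\mathsf G\le2I$. The indices of $\mathsf G$ run from $0$ to $d$.

Let $I_j=((j-1)/d,j/d]$, let $\chi_j$ be the sign of the increment of $W$ over $I_j$, and put $\chi_0=1$. Write $\chi_j=\int_{I_j}\phi\,dW$. Then $\int_{I_j}\phi^2dt$ has conditional mean $1$ given $\mathcal F_{(j-1)/d}$. Take
\[
n=d+1,\qquad m=1,\qquad D=e_j\ \text{on }I_j,\qquad G_{ij}=\mathsf G_{ij}\chi_i\chi_j .
\]
Here $P^{(0)}(t)=\E_tG$, so $N^{(0)}=2$. By \eqref{drop}, $1\le N^{(i)}\le2$ for all $i$. Reading off row $j$ of the integrand of $\E_tG$, we find
\[
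\Xi^{(0)}x=\frac\phi2\sum_{0\le i<j}\mathsf G_{ji}\chi_ix_i\qquad\text{on }I_j .
\]

Use the initial pair $(0,e_0)$. In \eqref{hilbert} we have $\mathfrak g=\sum_j\mathsf g_j\phi1_{I_j}$. So $\|\mathfrak g\|=\frac12$ and $\|\Xi^{(0)}e_0\|=\frac14$. Since $1\le\cH\le3$,
\begin{equation}\label{gap}
\tfrac1{12}\le J(0,e_0;0)-V(0,e_0)\le\tfrac14 .
\end{equation}
For a control $w$, put $y_i=(\phi1_{I_i},w)=\E[\chi_iY^w_i(1)]$. Then $(\phi1_{I_j},\Xi^{(0)}Y^w)=\frac12(\mathsf Ly)_j$. The processes $\phi1_{I_j}$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{key}
|(\mathfrak g,w)|=\frac{|\mathsf h^\top\mathsf Ly|}{2\nu_d}\le\frac{\|\Xi^{(0)}Y^w\|}{\nu_d}.
\end{equation}

\emph{Step 3: very small steps.} On a fixed block, the map $\Theta\mapsto(P,\Xi)$ of Step 1 is continuous at $0$, with $\Theta,\Xi$ measured in $\sB$ and $P$ in $\|\cdot\|_\infty$. Indeed, $P-P^{(0)}$ solves \eqref{lin} with zero gain and zero terminal value. For $\|\Theta\|_{\bmo}\le1$, its source has norm at most $c_d\|\Theta\|_{\bmo}(1+\|P\|_\infty+\|\Lambda\|_{\bmo})$, and \eqref{linest} applies.

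Put $\overline\eta_d=48\cdot3^k/\nu_d$. By continuity and induction, there is $\underline\eta_d\in(0,\overline\eta_d)$ with the following property. If $j\le k$ and $\eta_i\le\underline\eta_d$ for all $i<j$, then
\begin{equation}\label{tiny}
\|\Theta^{(j)}\|_{\bmo}+\|\Xi^{(j)}-\Xi^{(0)}\|_{\bmo}\le\tfrac12,\qquad
\|P^{(j)}-P^{(0)}\|_\infty\le\tfrac1{24}.
\end{equation}

\emph{Step 4: a larger step stalls the iteration.} Let $u^{(i)}$ be the control generated by $\Theta^{(i)}$ from $e_0$. Suppose that none of $\eta_0,\dots,\eta_{k-1}$ lies in $(\underline\eta_d,\overline\eta_d)$. We claim that
\begin{equation}\label{stall}
J(0,e_0;0)-J(0,e_0;u^{(k)})\le\tfrac1{24}.
\end{equation}
If all steps are at most $\underline\eta_d$, this follows from \eqref{tiny}. Otherwise, let $j$ be the first index with $\eta_j\ge\overline\eta_d$. By \eqref{tiny}, the process $\Delta=\Theta^{(j+1)}+\eta_j\Xi^{(0)}$ satisfies $\|\Delta\|_{\bmo}\le\frac12$.

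Write $\cR_iw=w-\Theta^{(i)}Y^w$ and $u=u^{(k)}$. Since the cost decreases, $\|u\|^2\le-2(\mathfrak g,u)$, and so $\|u\|\le1$. Also
\[
\cR_{j+1}u^{(j+1)}=\Theta^{(j+1)}e_0,\qquad
\cR_i\big(u^{(i+1)}-u^{(i)}\big)=-\eta_i\Xi^{(i)}X^{(i+1)} .
\]
The first of these has norm at most $\frac34$. The second has norm at most $\frac12$, by \eqref{drop} and \eqref{gap}. Repeated use of \eqref{half} gives
\[
\|\cR_{j+1}u\|\le\frac34+\frac12\sum_{i=j+1}^{k-1}3^{i-j-1}\le\frac{3^{k-1}+2}4 .
\]
By \eqref{car} and Doob's inequality, $\|\Delta Y^u\|\le1$. Since $\eta_j\Xi^{(0)}Y^u=\Delta Y^u+\cR_{j+1}u-u$, we obtain $\eta_j\|\Xi^{(0)}Y^u\|\le3^k$. By \eqref{hilbert} and \eqref{key}, the left side of \eqref{stall} is at most
\[
2|(\mathfrak g,u)|\le\frac{2\cdot3^k}{\eta_j\nu_d}\le\frac1{24}.
\]
This proves the claim. With \eqref{gap} it gives $e_0^\top(P^{(k)}-P)(0)e_0\ge1/24$, where $P$ is now the Riccati solution.

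\emph{Step 5: conclusion.} Since $\overline\eta_d\to0$, we can choose $d_0<\dots<d_k$ so that the $k+1$ intervals $(\underline\eta_{d_l},\overline\eta_{d_l})$ are disjoint. Form the direct sum of these blocks, with block-diagonal $D$ and $G$. By uniqueness in Lemma \ref{lyap}, policy iteration acts on each block separately. Any $k$ step sizes miss one of the intervals, and Step 4 applies to the corresponding block.

If all $\eta_i=1$, one block with $\nu_d\ge48\cdot3^k$ suffices. It is enough that $\log d\ge96\pi\cdot3^k+1$, so we can take $n\le\exp(400\cdot3^k)$.
\end{proof}

\end{document}
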